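# Project Enrolments under Super-stability in the Student-Project Allocation Problem with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Student-Project Allocation problem with lecturer preferences over Students with Ties* (SPA-ST), all super-stable matchings give a lecturer the same number of students. If she is full, however, the numbers of students on her individual projects, which form her *enrolment vector*, may vary. We ask how they can vary, and whether they can be controlled without giving up super-stability.

We prove that the rank of a full lecturer's worst student determines her whole enrolment vector. We then allow an arbitrary constraint on each lecturer's enrolment vector and on each project's set of students. Our algorithm finds the student-optimal matching among the super-stable matchings that satisfy these constraints, or reports that there is none. It uses $O(L)$ time plus $O(L)$ constraint tests, where $L$ is the total length of the preference lists. Any sum of polynomial-time computable costs of the same form can be minimised in polynomial time. In contrast, constraints that link different lecturers, or that depend on which students a lecturer supervises, lead to NP-complete problems.

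Finally, we prove a dichotomy for strict preferences when a lecturer's capacities may be given by a fixed integral polymatroid. Minimising enrolment costs is polynomial-time solvable if the bases are defined by their total and by bounds on single projects, and is NP-hard otherwise.

## 1 Introduction

In the *Student-Project Allocation problem with lecturer preferences over Students* (SPA-S) [1], students rank projects, lecturers rank students, and both projects and lecturers have capacities. Olaosebikan and Manlove [17] studied the extension SPA-ST, in which the lists may contain ties. A matching is *super-stable* if it is stable however the ties are broken. They gave a linear-time algorithm that finds the student-optimal super-stable matching whenever a super-stable matching exists.

They also showed that the *Unpopular Projects Theorem* of [1] holds under super-stability. All super-stable matchings assign the same students and give each lecturer the same number of students. They also agree on the number of students on each project of an *undersubscribed* lecturer.

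The theorem says nothing about the projects of a full lecturer, whose enrolments can indeed vary [1]. This matters to a department. A project may need at least three participants, or an even number of them. A lecturer may be willing to supervise six students, but on at most two topics, or only in groups of equal size. In the Hospitals/Residents problem (HR), a requirement on numbers holds in all stable matchings or in none. In SPA-ST, the only matching that meets it may lie strictly between the students' best and worst super-stable matchings. This raises the following question.

> *How can the enrolments of a full lecturer's projects vary over the super-stable matchings, and can a super-stable matching with suitable enrolments be found efficiently?*

To our knowledge, this has not been studied, even for strict preferences.

**Related work.** Lower quotas are usually handled by changing the definition of stability. Biró *et al.* [5] allow colleges to close, which makes the existence problem NP-complete. Huang [13] admits only deviations that respect the quotas. We leave the blocking pairs unchanged and select among the super-stable matchings.

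For HR, Cheng *et al.* [6] gave a general framework for this kind of selection. The closest result to ours is due to Csáji and Sun [7]. For strict preferences, they minimise a sum of arbitrary functions of the hospitals' sets of residents, using the fact that each hospital has few stable sets. Faenza *et al.* [8] study which objectives over stable matchings can be represented by minimum cuts. In these models, no hospital's number of residents changes between stable matchings.

SPA-S is a special case of Fleiner's matroid kernels [9], and Kamiyama [15] extended the search for a super-stable matching to matroids. Ayegba *et al.* [2, 3] described the lattice and the meta-rotations of SPA-S, and identified varying enrolments as a difference from HR. In their meta-rotations, as in the algorithm of [1], a student who enters an undersubscribed project of a full lecturer displaces that lecturer's worst student. Our structural result is a global counterpart of this step.

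**Our contribution.** We prove the following.

1. Two super-stable matchings in which a full lecturer's worst students have the same rank give her the same enrolment vector (Theorem 1). She therefore has at most one enrolment vector per tie in her list. Any non-empty set of vectors with a common positive sum can occur (Proposition 1).
2. The linear-time result of [17] extends to arbitrary constraints on each lecturer's enrolment vector and each project's set of students, at the price of $O(L)$ constraint tests (Theorem 2).
3. Sums of polynomial-time computable costs of the same form can be minimised in polynomial time (Theorem 3). The special case with no ties and one project per lecturer is the sum-minimisation result of [7].
4. The existence problem becomes NP-complete if constraints may link projects of different lecturers, or refer to a lecturer's set of students (Theorem 4).
5. For strict preferences, we classify every fixed polymatroid capacity system according to whether minimising enrolment costs is polynomial-time solvable or NP-hard (Theorem 5). The tractable ones are the two-level system of SPA-S and its variant with reserved seats.

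Section 2 gives the definitions. Section 3 proves the structural results, Section 4 presents the algorithms, and Section 5 establishes their limits. Section 6 concludes.

## 2 Preliminary definitions and results

### 2.1 Formal definition of SPA-ST

An instance has $n_1$ students, $n_2$ projects and a set of lecturers. Lecturer $l$ offers a non-empty set $P_l$ of projects, and these sets partition the projects. Project $p$ has capacity $c_p\ge1$ and lecturer $l$ has capacity $d_l\ge 1$. We need no relation between these capacities.

Each student ranks some of the projects, possibly with ties. The pair $(s,p)$ is *acceptable* if $p$ is on the list of $s$. Each lecturer ranks the students who list at least one of her projects, again possibly with ties. An untied entry counts as a tie of length one.

If the list of $l$ has $R_l$ ties, the *rank* $r_l(s)\in\{1,\dots,R_l\}$ is the position of the tie containing $s$, so smaller ranks are better. We put $\omega_l=R_l+1$. The total length of all lists is $L$. In running times we assume that every student and project lies in an acceptable pair; otherwise add $n_1+n_2$ to $L$.

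For a set $M$ of acceptable pairs, $M(p)$ is the set of students paired with $p$, and $M(l)=\bigcup_{p\in P_l}M(p)$. We call $M$ a *matching* if no student is in two pairs, $|M(p)|\le c_p$ for all $p$, and $|M(l)|\le d_l$ for all $l$. The project of an assigned student $s$ is $M(s)$. A project or lecturer is *undersubscribed*, *full* or *oversubscribed* when its number of students is below, at or above its capacity. When $p$ and $l$ appear together, $l$ offers $p$.

**Definition 1 (Super-stability [17]).** An acceptable pair $(s,p)\notin M$ *blocks* a matching $M$ if both of the following hold.

- (a) Either $s$ is unassigned, or she does not strictly prefer $M(s)$ to $p$.
- (b) One of these cases applies:
  - (i) $p$ and $l$ are both undersubscribed;
  - (ii) $p$ is undersubscribed, $l$ is full, and $r_l(s)\le r_l(s')$ for some $s'\in M(l)$, possibly $s'=s$;
  - (iii) $p$ is full, and $r_l(s)\le r_l(s')$ for some $s'\in M(p)$.

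A matching with no blocking pair is *super-stable*. Without ties this is ordinary stability in SPA-S, and we then say *stable*.

### 2.2 Enrolment constraints

The *enrolment vector* of $l$ in $M$ is $e_l(M)=(|M(p)|)_{p\in P_l}$. A project *runs* if it has at least one student.

**Definition 2 (Admissibility).** Suppose that each lecturer $l$ has a family $F_l$ of permitted vectors, and each project $p$ has a family $G_p$ of permitted sets of students. A matching $M$ is *admissible* if $e_l(M)\in F_l$ for all $l$ and $M(p)\in G_p$ for all $p$.

The families are arbitrary and are accessed only through membership tests.

| Students' preferences | Lecturers' preferences | Offers |
|---|---|---|
| $s_1$: $p_1\ \ p_3$ | $l_1$: $(s_3\ s_4)\ \ s_2\ \ s_1$ | $p_1,p_2$ |
| $s_2$: $p_1\ \ p_3$ | $l_2$: $(s_1\ s_2)\ \ s_4\ \ s_3$ | $p_3$ |
| $s_3$: $p_3\ \ p_2$ | | |
| $s_4$: $p_3\ \ p_2$ | | |

*Fig. 1. An instance $I_1$. Brackets denote ties, and every capacity is 2.*

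The instance in Fig. 1 has three super-stable matchings:

$$
\begin{aligned}
M_1&=\{(s_1,p_1),(s_2,p_1),(s_3,p_3),(s_4,p_3)\},\\
M_2&=\{(s_1,p_3),(s_2,p_1),(s_3,p_2),(s_4,p_3)\},\\
M_3&=\{(s_1,p_3),(s_2,p_3),(s_3,p_2),(s_4,p_2)\}.
\end{aligned}
$$

They give $l_1$ the enrolment vectors $(2,0)$, $(1,1)$ and $(0,2)$. If every project must run, only $M_2$ is admissible, whereas the algorithm of [17] returns $M_1$.

### 2.3 Cutoffs

Describing stable matchings by admission cutoffs is a standard device [4, 5]. We use one cutoff for each project and one for each lecturer.

A *cutoff vector* $\tau$ consists of integers satisfying $0\le\tau_p\le\tau_l\le\omega_l$ for all $l$ and $p\in P_l$. An acceptable pair $(s,p)$ is *live* under $\tau$ if $r_l(s)\le\tau_p$. The *demand* $D(\tau)$ is the set of live pairs $(s,p)$ such that $s$ has no live pair with a project she strictly prefers to $p$. A student may occur in several pairs of $D(\tau)$. Vectors are compared componentwise. The definition gives at once:

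**(S)** If $\tau\le\sigma$, then every pair of $D(\sigma)$ that is live under $\tau$ belongs to $D(\tau)$.

**Definition 3 (Clearing).** A cutoff vector $\tau$ is *clearing* if $D(\tau)$ is a matching in which

- (C1) every project $p$ with $\tau_p<\tau_l$ is full, and
- (C2) every lecturer $l$ with $\tau_l<\omega_l$ is full.

Every matching $M$ defines a cutoff vector $t(M)$. If $l$ is full, $t_l(M)$ is the largest rank in $M(l)$; otherwise $t_l(M)=\omega_l$. If $p$ is full, $t_p(M)$ is the largest rank in $M(p)$; otherwise $t_p(M)=t_l(M)$.

**Lemma 1.** *If $M$ is super-stable, then $t(M)$ is clearing and $D(t(M))=M$. Conversely, if $\tau$ is clearing, then $D(\tau)$ is super-stable.*

*Proof.* Condition (b) of Definition 1 says exactly that $(s,p)$ is live under $t(M)$. All pairs of $M$ are live under $t(M)$. If $M$ is super-stable, then for every other live pair $(s,p)$, student $s$ is assigned to a project she strictly prefers to $p$. Hence $D(t(M))=M$. Conditions (C1) and (C2) hold by the definition of $t(M)$.

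Conversely, let $\tau$ be clearing and $M=D(\tau)$. If $l$ is full, then $t_l(M)\le\tau_l$, because the pairs of $M$ are live under $\tau$. Otherwise $t_l(M)=\omega_l=\tau_l$ by (C2). Similarly, $t_p(M)\le\tau_p$ if $p$ is full, and otherwise $t_p(M)=t_l(M)\le\tau_l=\tau_p$ by (C1). A blocking pair would therefore be live under $\tau$. By condition (a) it would belong to $D(\tau)=M$, a contradiction. ∎

## 3 Properties of enrolment vectors

We first compare two clearing vectors with their componentwise maximum. The counting follows the usual lattice argument for cutoffs [4]. The key additional step is inequality (1), which compares *all* projects of a lecturer with the *same* one of the two matchings.

**Lemma 2.** *Let $\tau$ and $\tau'$ be clearing and let $\sigma=\max(\tau,\tau')$. Put $M=D(\tau)$, $M'=D(\tau')$ and $N=D(\sigma)$. Then:*

1. *$N$ is a matching, the same students are assigned in $M$, $M'$ and $N$, and $|M(l)|=|M'(l)|$ for every $l$;*
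2. *if $\tau_l\ge\tau'_l$, then $e_l(N)=e_l(M)$;*
3. *if $\tau_p\ge\tau'_p$, then $N(p)=M(p)$;*
4. *$\sigma$ is clearing.*

*Proof.* Consider a lecturer $l$ with $\tau_l\ge\tau'_l$, and let $p\in P_l$. If $\tau_p\ge\tau'_p$, then $N(p)\subseteq M(p)$ by (S). Otherwise $\tau_p<\tau'_p\le\tau'_l\le\tau_l$, so $p$ is full in $M$ by (C1), while $N(p)\subseteq M'(p)$ by (S). In both cases,

$$|N(p)|\le|M(p)|.\tag{1}$$

Write $\nu_l=\sum_{p\in P_l}|N(p)|$. By (1), $\nu_l\le|M(l)|$. We also have $\nu_l\le|M'(l)|$. If $\tau_l=\tau'_l$, this follows by symmetry. If $\tau_l>\tau'_l$, it follows because $l$ is full in $M'$ by (C2).

Exchanging the roles of $\tau$ and $\tau'$ where necessary, we obtain

$$\nu_l\le\min\{|M(l)|,|M'(l)|\}\quad\text{for every lecturer } l.$$

Hence $|N|\le\min\{|M|,|M'|\}$. On the other hand, every student assigned in $M$ or $M'$ has a live pair under $\sigma$, and so occurs in $N$. It follows that $M$ and $M'$ assign the same students, that each of them occurs exactly once in $N$, and that nobody else occurs in $N$. Moreover $\nu_l=|M(l)|=|M'(l)|$ for every $l$, so (1) holds with equality. This proves parts 1 and 2.

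For part 3, we have $N(p)\subseteq M(p)$ by (S). If $\tau_l\ge\tau'_l$, the two sets have equal size by part 2. Otherwise $\tau'_p\le\tau_p\le\tau_l<\tau'_l$, so $p$ is full in $M'$. Part 2 with the roles exchanged then gives $|N(p)|=|M'(p)|=c_p$. In both cases $N(p)=M(p)$.

For part 4, fix $l$ and assume by symmetry that $\sigma_l=\tau_l$. If $\sigma_p<\sigma_l$, then $\tau_p<\tau_l$, so $p$ is full in $M$. If $\sigma_l<\omega_l$, then $l$ is full in $M$. By part 2, both conclusions carry over to $N$. ∎

**Lemma 3.** *If $\tau$ and $\tau'$ are clearing, then so is $\rho=\min(\tau,\tau')$.*

*Proof.* Keep the notation of Lemma 2. Define $K$ by $K(p)=M'(p)$ if $\tau_p\ge\tau'_p$, and $K(p)=M(p)$ otherwise. By Lemma 2(3), for every $p$ the sets $N(p)$ and $K(p)$ are $M(p)$ and $M'(p)$ in some order. So each student assigned in $M$ occurs exactly once in $K$, and nobody else occurs. By Lemma 2(2), $e_l(K)=e_l(M')$ when $\tau_l\ge\tau'_l$, and $e_l(K)=e_l(M)$ otherwise. Thus $K$ is a matching, and it satisfies (C2) for $\rho$.

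Each pair $(s,p)\in K$ is live under $\rho$. It lies in $M$ or $M'$, so $p$ is the unique best live project of $s$ under $\tau$ or $\tau'$, and hence also under $\rho$. A student who does not occur in $K$ has no live pair even under $\tau$. Therefore $K=D(\rho)$.

Finally, suppose that $\rho_p<\rho_l$. If $\tau_p\ge\tau'_p$, then $\tau'_p<\tau'_l$, so $|K(p)|=|M'(p)|=c_p$. Otherwise $\tau_p<\tau_l$, so $|K(p)|=|M(p)|=c_p$. This is (C1). ∎

We can now treat the case that the Unpopular Projects Theorem leaves open.

**Theorem 1 (Enrolment Theorem).** *Let $\tau$ and $\tau'$ be clearing vectors of an instance of SPA-ST, and put $M=D(\tau)$ and $M'=D(\tau')$.*

1. *If $\tau_l=\tau'_l$, then $e_l(M)=e_l(M')$.*
2. *If $\tau_p=\tau'_p$, then $M(p)=M'(p)$.*

*In particular, suppose that a full lecturer's worst students in two super-stable matchings have the same rank. Then each of her projects has the same number of students in both, and each of her undersubscribed projects has the same set of students in both. Over all super-stable matchings, a lecturer $l$ has at most $\max\{1,R_l\}$ enrolment vectors.*

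*Proof.* For parts 1 and 2, apply Lemma 2(2) and Lemma 2(3) to $(\tau,\tau')$ and to $(\tau',\tau)$.

For two super-stable matchings, take $\tau=t(M)$ and $\tau'=t(M')$, which are clearing by Lemma 1. If $t_l(M)=t_l(M')$, part 1 applies. A project of $l$ that is undersubscribed in $M$ is then undersubscribed in $M'$. Its cutoff equals that of $l$ in both vectors, so part 2 applies to it.

By Lemma 2(1), $l$ is full in all super-stable matchings or in none. In the first case $t_l$ takes at most $R_l$ values. In the second it always equals $\omega_l$. ∎

The bound is tight, and the enrolment vectors need not form a convex set in any sense.

**Proposition 1.** *Let $z^1,\dots,z^m$ be non-negative integer vectors on a set $P_0$, each with sum $d\ge1$. There is an instance in which a lecturer $l$ with $R_l=m$ offers $P_0$, and her enrolment vectors in super-stable matchings are exactly $z^1,\dots,z^m$. All capacities equal $d$, and if $d=1$ all lists are strict.*

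*Proof.* Create disjoint sets $S_1,\dots,S_m$ of $d$ students each. Give each student an *own project* in $P_0$, so that $z^i_p$ members of $S_i$ own $p$. The list of $l$ is $(S_m)\dots(S_1)$. For $1\le i<m$, add a project $q_i$, offered by a new lecturer with list $(S_i)\,(S_{i+1})$. A member of $S_i$ lists $q_{i-1}$, then her own project, then $q_i$, where $q_0$ and $q_m$ are omitted.

Let $M_i$ assign the members of $S_i$ to their own projects, $S_j$ to $q_j$ for $j<i$, and $S_j$ to $q_{j-1}$ for $j>i$. The members of $S_j$ with $j>i$ have their first choices. For $1<j\le i$, project $q_{j-1}$ is full of students strictly better than those of $S_j$. For $j<i$, lecturer $l$ is also full of students strictly better than those of $S_j$. So $M_i$ is super-stable, and $e_l(M_i)=z^i$.

Lecturer $l$ is full in every super-stable matching, and $t_l(M_1),\dots,t_l(M_m)$ exhaust her $m$ ranks. By Theorem 1 she has no other enrolment vector. ∎

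## 4 An algorithm for SPA-ST with enrolment constraints

### 4.1 Definitions relating to the algorithm

The algorithm maintains a cutoff vector $\tau$ and its demand $X=D(\tau)$. Call $p$ *tight* if $\tau_p<\tau_l$, and define

$$
y_p=\begin{cases}c_p&\text{if $p$ is tight,}\\ |X(p)|&\text{otherwise,}\end{cases}
\qquad\qquad Y_l=\sum_{p\in P_l}y_p .
$$

Thus a tight project counts as full against its lecturer's capacity, even when the rejection of a tie has left it with empty seats. This serves the purpose of lines 27–34 of the algorithm in [17].

Cutoffs are lowered by two operations.

- $\mathrm{Trim}(p)$ sets $\tau_p$ to one less than the largest rank in a live pair of $p$.
- $\mathrm{Trim}(l)$ decreases $\tau_l$ by one, and then replaces $\tau_p$ by $\min\{\tau_p,\tau_l\}$ for each $p\in P_l$.

### 4.2 Description of the algorithm

Algorithm SPA-ST-enrol starts with every pair live and lowers cutoffs until the capacities are respected. If the resulting vector is clearing but some constraint fails, Theorem 1 identifies a cutoff that must be lower in every solution. The algorithm lowers it and continues. Forcing a rejection in order to reach another stable matching goes back to McVitie and Wilson [16], and is also used in [7].

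**Algorithm SPA-ST-enrol**

```
 1  set τ_l ← ω_l and τ_p ← ω_l for every lecturer l and every p in P_l
 2  loop
 3      while some project is oversubscribed in X, or Y_l > d_l for some l
 4          if some project p is oversubscribed in X then Trim(p)
 5          else Trim(l) for some l with Y_l > d_l
 6      if τ is not clearing then return "no admissible super-stable matching"
 7      if X is admissible then return X
 8      choose a project or lecturer v whose constraint X violates
 9      if v is a full project then Trim(v)
10      else Trim(l), where l is v or the lecturer who offers v
```

The operations are always defined. A project that is trimmed is full or oversubscribed, so it has a live pair. If $\tau_l=0$, then $Y_l=0$ and (C2) fails, so $l$ is not trimmed again.

### 4.3 Example algorithm execution

Table 1 follows the algorithm on $I_1$ when $F_{l_1}$ requires both projects of $l_1$ to run. All cutoffs start at 4.

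| Reason | Operation | Consequence |
|---|---|---|
| $X=M_1$, and $(2,0)\notin F_{l_1}$ | $\mathrm{Trim}(l_1)$ | $\tau_{l_1}=3$, and $X$ is unchanged. |
| $(2,0)\notin F_{l_1}$ | $\mathrm{Trim}(l_1)$ | $\tau_{l_1}=2$, and $s_1$ moves to $p_3$. |
| $p_3$ is oversubscribed | $\mathrm{Trim}(p_3)$ | $\tau_{p_3}=2$, and $s_3$ moves to $p_2$. |
| $\tau$ is clearing and $X$ is admissible | none | $M_2$ is returned. |

*Table 1. An execution on the instance of Fig. 1.*

### 4.4 Correctness of Algorithm SPA-ST-enrol

The first two lemmas concern the while loop.

**Lemma 4.** *Let $\tau^*\le\tau$ be clearing, and put $M^*=D(\tau^*)$.*

1. *If no project is oversubscribed in $X$ and $\tau^*_l=\tau_l$, then $Y_l\le|M^*(l)|$.*
2. *The inequality $\tau^*\le\tau$ still holds after an operation in line 4 or line 5.*

*Proof.* For part 1, let $p\in P_l$. If $\tau^*_p<\tau^*_l$, then $|M^*(p)|=c_p\ge y_p$. Otherwise $\tau^*_p=\tau_p=\tau_l$. Then $y_p=|X(p)|$, and $X(p)\subseteq M^*(p)$ by (S). Summing over $P_l$ gives the claim.

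For part 2, consider line 4. If all pairs of $p$ that are live under $\tau$ were live under $\tau^*$, then (S) would give $X(p)\subseteq M^*(p)$. This is impossible, as $|X(p)|>c_p$. So $\tau^*_p$ is less than the largest rank in a live pair of $p$, as required.

In line 5 we have $Y_l>d_l\ge|M^*(l)|$, so part 1 gives $\tau^*_l\le\tau_l-1$. Then also $\tau^*_p\le\tau_l-1$ for every $p\in P_l$. ∎

**Lemma 5.** *Suppose that the while loop is started at a cutoff vector $\tau^0$. If some clearing vector is at most $\tau^0$, then the loop ends at the greatest such vector. Otherwise it ends at a vector that is not clearing.*

*Proof.* Every operation lowers a cutoff, so the loop ends at some $\tau\le\tau^0$. This gives the second assertion.

Let $\tau^*\le\tau^0$ be any clearing vector and put $M^*=D(\tau^*)$. By Lemma 4(2), $\tau^*\le\tau$. It remains to show that $\tau$ is clearing.

We have $Y_l\le|M^*(l)|$ for every $l$. If $\tau^*_l=\tau_l$, this is Lemma 4(1). Otherwise $\tau^*_l<\omega_l$, so $|M^*(l)|=d_l\ge Y_l$. Every student assigned in $M^*$ has a live pair under $\tau$, and so occurs in $X$. Since $|X(p)|\le y_p$ for all $p$, we obtain

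$$|M^*|\le|X|\le\sum_l Y_l\le|M^*|.$$

Equality holds throughout. Hence no student occurs twice in $X$, $|X(p)|=y_p$ for all $p$, and $|X(l)|=Y_l=|M^*(l)|$ for all $l$. So $X$ is a matching and (C1) holds. If $\tau_l<\omega_l$, then $\tau^*_l<\omega_l$, so $l$ is full in $M^*$ and hence in $X$. This is (C2). ∎

The next lemma applies the Enrolment Theorem to the constraints.

**Lemma 6.** *Let $\tau^*$ be clearing, with $M^*=D(\tau^*)$ admissible. Then $\tau^*\le\tau$ throughout the execution.*

*Proof.* The inequality holds initially, and lines 4 and 5 preserve it by Lemma 4.

Consider line 9 with $v=p$. If all pairs of $p$ that are live under $\tau$ were live under $\tau^*$, then $X(p)\subseteq M^*(p)$ by (S). As $p$ is full in $X$, this would give $M^*(p)=X(p)\notin G_p$, a contradiction. So $\mathrm{Trim}(p)$ preserves the inequality.

Now consider line 10, where $\tau$ is clearing. Suppose that $\tau^*_l=\tau_l$. By Theorem 1(1), $e_l(X)=e_l(M^*)\in F_l$. So $v$ is a project $p\in P_l$ that is undersubscribed in $X$, and hence also in $M^*$. By (C1), $\tau_p=\tau_l=\tau^*_l=\tau^*_p$. Theorem 1(2) now gives $X(p)=M^*(p)\in G_p$, contrary to the choice of $v$. Therefore $\tau^*_l<\tau_l$, and $\mathrm{Trim}(l)$ preserves the inequality. ∎

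**Lemma 7.** *The algorithm can be implemented in $O(L)$ time and space, plus $O(L)$ membership tests. The while loop and the test in line 6 take $O(L)$ time from any starting cutoff vector.*

*Proof.* Say that a pair *dies* when it ceases to be live. Each $\mathrm{Trim}(p)$ makes a pair die, and $\mathrm{Trim}(l)$ is applied at most $\omega_l$ times. So there are $O(L)$ operations. A pair leaves $X$ only when it dies, so $X$ undergoes $O(L)$ insertions and deletions.

*Pairs.* Scan the lecturers' lists and record each rank with the student concerned. A scratch array indexed by lecturers then lets us label every acceptable pair with its rank in $O(L)$ total time. Bucket the pairs by lecturer and rank. From these buckets, build for each project a doubly linked list of its live pairs in rank order. The operations find the pairs that die by scanning the end of a project's list or a single bucket, and each bucket is scanned at most once.

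For each student, keep a pointer to her best tie containing a live pair, together with the number of live pairs in that tie. When this number reaches zero, advance the pointer and insert the new best live pairs into $X$. Each list is traversed once.

*Cutoffs.* Represent $\tau_p$ as $\min\{u_p,\tau_l\}$, where only $\mathrm{Trim}(p)$ changes $u_p$. Then $p$ is tight exactly when $u_p<\tau_l$. Bucket the tight projects of $l$ by $u_p$. When $\tau_l$ falls to $i$, precisely the projects in bucket $i$ cease to be tight. Charge each such event to the operation or initialisation that placed the project there. All values $|X(p)|$, $y_p$ and $Y_l$, and the lists of violations needed in line 3, can thus be maintained in $O(L)$ total time.

*Line 6.* After the while loop, $\tau$ is clearing exactly when no student occurs twice in $X$, $|X|=\sum_lY_l$, and $Y_l=d_l$ whenever $\tau_l<\omega_l$. Counters decide these conditions in constant time.

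*Lines 7 and 8.* Keep a list of unchecked projects and lecturers, initially containing all of them. Whenever $X(p)$ changes, put $p$ and its lecturer on the list. Test and remove members until one fails or the list is empty, leaving a failing member on the list. Each successful test is charged to an insertion into the list, and each failed test to the operation that follows it. ∎

These lemmas together give the main algorithmic result.

**Theorem 2.** *Given an instance of SPA-ST and arbitrary families $F_l$ and $G_p$, Algorithm SPA-ST-enrol decides whether an admissible super-stable matching exists, using $O(L)$ time and space plus $O(L)$ membership tests. If one exists, it returns one in which every student does at least as well as in any other.*

*Proof.* A returned matching is admissible, and it is super-stable by Lemma 1. Suppose that $M^*$ is an admissible super-stable matching. By Lemmas 1 and 6, $t(M^*)\le\tau$ throughout. By Lemma 5 the algorithm never stops in line 6, so it returns a matching $X$. Every pair of $M^*$ is live at the end, so each student does at least as well in $X$ as in $M^*$. Lemma 7 gives the bounds. ∎

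The total time is $O(L)$ whenever the tests can be answered in constant time from counters that take constant time to update. This covers lower quotas, arbitrary tables of permitted project sizes, bounds on the number of projects that each lecturer runs, and forced or forbidden pairs, in any combination.

### 4.5 Minimum-cost enrolments

Let $g_l$ and $h_p$ be rational-valued functions computable in polynomial time, with no convexity or monotonicity assumed. Define

$$\operatorname{cost}(M)=\sum_l g_l(e_l(M))+\sum_p h_p(M(p)).$$

Examples include the number of projects that run, the total shortfall below lower quotas, the sum of squared enrolments, and any sum of weights on assigned pairs.

Like Irving *et al.* [14], we reduce to a closure problem. A set of vertices in a digraph is *closed* if no arc leaves it. Given vertex weights, a minimum-weight closed set containing prescribed vertices can be found by one minimum cut computation [18].

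**Theorem 3.** *If an instance of SPA-ST has an admissible super-stable matching, one of minimum cost can be found using $O(n_1n_2L)$ time, $O(n_1n_2)$ cost evaluations and membership tests, and one minimum cut computation on $O(n_1n_2)$ vertices.*

*Proof.* Let $v$ range over projects and lecturers, and write $\omega_p=\omega_l$ for $p\in P_l$. For $0\le i\le\omega_v$, run the while loop from the greatest cutoff vector whose $v$-coordinate is at most $i$. By Lemmas 5 and 7, in $O(L)$ time we obtain the greatest clearing vector $\tau^{v,i}$ whose $v$-coordinate is at most $i$, or learn that there is none. Let $U$ be the set of pairs $(v,i)$ for which it exists. There are $O(n_1n_2)$ runs in all.

For $(v,i)\in U$, let $\varphi_v(i)$ be the cost term of $v$ in $D(\tau^{v,i})$. If that matching violates the constraint of $v$, add a penalty greater than twice the sum of the absolute values of all these terms.

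If $\tau$ is clearing and $\tau_v=i$, then $\tau\le\tau^{v,i}$, so $\tau^{v,i}_v=i$. By Theorem 1, the penalised cost of $D(\tau)$ is therefore $\sum_v\varphi_v(\tau_v)$. It suffices to minimise this sum over clearing vectors.

Form a digraph on $U$. From $(v,i)$ draw an arc to $(v,i+1)$ if $i<\omega_v$, and an arc to $(w,\tau^{v,i}_w)$ for every project or lecturer $w$. For a clearing vector $\tau$, put

$$Z(\tau)=\{(v,i):\tau_v\le i\le\omega_v\}.$$

This set contains every $(v,\omega_v)$. It is closed, because $(v,i)\in Z(\tau)$ implies $\tau\le\tau^{v,i}$.

Conversely, let $Z$ be closed and contain every $(v,\omega_v)$. Then $Z$ is the union of the sets $Z(\tau^{v,i})$ over $(v,i)\in Z$. So $Z=Z(\tau)$, where $\tau$ is the componentwise minimum of these vectors. By Lemma 3, $\tau$ is clearing.

Give $(v,i)$ the weight $\varphi_v(i)-\varphi_v(i+1)$, where $\varphi_v(\omega_v+1)=0$. The weight of $Z(\tau)$ telescopes to $\sum_v\varphi_v(\tau_v)$. A minimum-weight closed set containing every $(v,\omega_v)$ thus yields the required matching. ∎

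## 5 Limits of tractability

### 5.1 More general constraints

The constraint $F_l$ concerns a single lecturer, and it concerns only numbers of students. Neither restriction can be dropped unless P = NP. The problems from which we reduce are all NP-complete [12].

**Theorem 4.** *The following problems are NP-complete, even without ties.*

1. *Given a list of pairs of projects, decide whether some super-stable matching runs at most one project of each pair. This holds even if all capacities are 1.*
2. *Given a set $W_l$ of students for each lecturer $l$, decide whether some super-stable matching $M$ has $M(l)\cap W_l\neq\emptyset$ for all $l$. This holds even if each lecturer offers three projects of capacity 1.*

*Proof.* Both problems are in NP.

For part 1 we reduce from 3-colouring. For each vertex, take a separate copy of the instance of Proposition 1, with $d=1$ and the three unit vectors on three projects. Regard these projects as colours. A stable matching runs exactly one colour in each copy, and all combinations occur. For each edge and each colour, list the corresponding pair of projects. The required matching exists exactly when the graph is 3-colourable.

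For part 2 we reduce from 3-SAT with three distinct variables per clause. By repeating clauses, assume that each variable occurs at least twice. Each clause becomes a lecturer of capacity 3.

Suppose that variable $x$ occurs in clauses $C_1,\dots,C_k$, with indices taken modulo $k$. Create students $x_1,\dots,x_k$ and projects $p_{x,1},\dots,p_{x,k}$ of capacity 1, where $C_i$ offers $p_{x,i}$. Student $x_i$ lists $p_{x,i}$ and then $p_{x,i+1}$. Lecturer $C_i$ prefers $x_{i-1}$ to $x_i$, and her strict list is otherwise arbitrary.

A lecturer with an undersubscribed project is herself undersubscribed, so stability can be checked separately for each variable. Giving all students of $x$ their first choices is stable, as is giving them all their second choices. By Lemma 2(1), every stable matching assigns all students, so these are the only possibilities. Call them *false* and *true* respectively.

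Put $x_{i-1}$ in $W_{C_i}$ if $x$ occurs positively in $C_i$, and put $x_i$ there if it occurs negatively. A lecturer's requirement then holds exactly when her clause is satisfied. ∎

### 5.2 More general capacities

We now determine how far the tractability of enrolment costs depends on the two-level form of the capacities. Throughout this subsection all lists are strict.

Let $f$ be an integer-valued, monotone, submodular function on the subsets of a finite set $P_0$, with $f(\emptyset)=0$. Write $z(A)=\sum_{p\in A}z_p$, and let $\chi_p$ be the unit vector of $p$. The *integral polymatroid* of $f$ is

$$Q=\{z\in\mathbb Z_{\ge0}^{P_0}: z(A)\le f(A)\text{ for all }A\subseteq P_0\}.$$

Its *bases* are its vectors with sum $d=f(P_0)$. We use three standard facts [11].

- (P1) Every vector of $Q$ is at most some base, and the maximum of $z(A)$ over the bases is $f(A)$.
- (P2) The bases with $z(A)=f(A)$ are exactly the concatenations of a base of the restriction of $f$ to $A$ with a base of the contraction $C\mapsto f(A\cup C)-f(A)$ on $P_0\setminus A$.
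- (P3) If there are at least two bases, then some two bases differ by $\chi_p-\chi_q$ with $p\ne q$.

By (P1), the least and greatest values of $z_p$ over the bases are $a_p=d-f(P_0\setminus\{p\})$ and $c_p=f(\{p\})$. Call $Q$ *two-level* if every integer vector $z$ with $a\le z\le c$ and $z(P_0)=d$ is a base. In that case

$$Q=\Big\{z\in\mathbb Z_{\ge0}^{P_0}:\ z\le c,\ \ \sum_p\max\{z_p,a_p\}\le d\Big\}.\tag{2}$$

This describes an ordinary lecturer who reserves $a_p$ of her $d$ seats for project $p$.

A lecturer *of type $Q$* offers a copy of $P_0$, and her enrolment vector $z$ must lie in $Q$. For her projects, condition (b) of Definition 1 takes the usual matroid form [9]: either $z+\chi_p\in Q$, or there is $(s',q)\in M$ with $q\in P_l$, $r_l(s)\le r_l(s')$ and $z+\chi_p-\chi_q\in Q$. For ordinary capacities this is exactly condition (b).

In the problem MIN-ENROL($Q$), every lecturer is ordinary or of type $Q$. The task is to find a stable matching minimising $\sum_l g_l(e_l(M))$, for given polynomial-time computable costs $g_l$.

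**Lemma 8.** *If $Q$ is two-level, then MIN-ENROL($Q$) is solvable in polynomial time.*

*Proof.* We separate reserved seats from shared seats, as in Fragiadakis *et al.* [10]. Replace each project $p$ of a type-$Q$ lecturer $l$ by two projects:

- $p^0$, of capacity $a_p$, offered by a new lecturer of capacity $a_p$ who orders students as $l$ does;
- $p^1$, of capacity $c_p-a_p$, offered by $l$, who becomes ordinary with capacity $d-a(P_0)$.

In each student's list, replace $p$ by $p^0$ followed by $p^1$. Omit projects and lecturers of capacity zero. If $d=a(P_0)$, then $c=a$, so no project is left without a lecturer.

Call a matching $N$ of the new instance *sorted* if, whenever $p^1$ has a student, all $a_p$ seats of $p^0$ are filled by students better than every student of $p^1$. Every stable matching is sorted, since otherwise a student of $p^1$ would block with $p^0$. In a sorted matching no such pair blocks. By (2), merging $p^0$ with $p^1$ is a bijection from the sorted matchings $N$ to the matchings $M$ of the original instance.

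Let $z=e_l(M)$, and let $(s,p)\notin M$ satisfy condition (a). By (2), this pair blocks $M$ exactly when one of the following holds:

1. $z_p<a_p$;
2. $l$ prefers $s$ to a student of $M(p)$;
3. $a_p\le z_p<c_p$, and either $\sum_q\max\{z_q,a_q\}<d$ or some $q\in P_l$ with $z_q>a_q$ has a student $s'$ with $r_l(s)\le r_l(s')$.

In $N$, the first case says that $p^0$ is undersubscribed. The second says that $s$ is better than a student of $p^0$ or $p^1$. When $z_q>a_q$, the worst student of $q$ is on $q^1$. So, if the first case fails, the third says that $(s,p^1)$ satisfies (b)(i) or (b)(ii). Hence $(s,p)$ blocks $M$ exactly when $(s,p^0)$ or $(s,p^1)$ blocks $N$, and the bijection preserves stability in both directions.

By Lemma 2(1), $|N(p^0)|$ is the same in all stable matchings, and it can be read from any one of them. The original cost of $l$ is therefore a known function of her new enrolment vector, or a constant if she was omitted. Theorem 3 now applies. ∎

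Every other polymatroid contains two independent exchanges.

**Lemma 9.** *If $Q$ is not two-level, there are a set $A\subseteq P_0$, distinct $\alpha_1,\alpha_2\in A$, distinct $\beta_1,\beta_2\in P_0\setminus A$ and an integer vector $b\ge0$ such that each vector*

$$z^{ij}=b+\chi_{\alpha_i}+\chi_{\beta_j}\qquad(i,j\in\{1,2\})$$

*is a base with $z^{ij}(A)=f(A)$.*

*Proof.* Take an integer vector $w$ with $a\le w\le c$ and $w(P_0)=d$ that is not a base. Then $w(A)>f(A)$ for some $A$.

If the restriction to $A$ had a unique base, its coordinates would be $f(\{p\})=c_p$ by (P1). This would give $f(A)=c(A)\ge w(A)$, a contradiction.

If the contraction had a unique base, its coordinates would be $d-f(P_0\setminus\{p\})=a_p$, again by (P1). This would give $d-f(A)=a(P_0\setminus A)\le d-w(A)$, also a contradiction.

So both have at least two bases. Apply (P3) to each, and combine the resulting bases by (P2). ∎

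**Lemma 10.** *If $Q$ is not two-level, then MIN-ENROL($Q$) is NP-hard.*

*Proof.* We reduce from MAX-CUT. By deleting isolated vertices and doubling every edge, we may assume that the input is a loopless multigraph $(V,E)$ of minimum degree at least 2. Use the notation of Lemma 9.

Each edge becomes a lecturer of type $Q$. For each project $p$ of hers, create $b_p$ *fixed* students who list only $p$. One endpoint of the edge takes $\alpha_1$ and $\alpha_2$ as its *first* and *second* project at this edge. The other endpoint takes $\beta_1$ and $\beta_2$.

For a vertex $v$, number its edges $1,\dots,k$ cyclically and create students $v_1,\dots,v_k$. Student $v_i$ lists the first project of $v$ at edge $i$, followed by the second project of $v$ at edge $i+1$.

Each lecturer ranks her fixed students first, in any order. She then ranks her four other applicants according to their projects, in the order $\alpha_2,\alpha_1,\beta_2,\beta_1$. Her cost is 0 at $z^{12}$ and $z^{21}$, is 1 at $z^{11}$ and $z^{22}$, and is $|E|+1$ at every other vector.

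For $W\subseteq V$, let $M_W$ assign all fixed students, and give the students of $v$ their second choices if $v\in W$ and their first choices otherwise. Every lecturer receives some $z^{ij}$. So $M_W$ is a matching, and its cost is the number of edges not cut by $W$.

We claim that $M_W$ is stable. Only a student on her second choice could block, and only with her first choice. The enrolment vector of the lecturer offering that project is a base, so the student would have to displace somebody. An applicant to $\beta_1$ is ranked last and is not assigned to this lecturer, so she cannot. An applicant to $\alpha_1$ could only displace the non-fixed student on $\beta_1$ or $\beta_2$. That would put $f(A)+1$ students on $A$. This proves the claim.

Conversely, let $M$ be stable with cost at most $|E|$, so that every lecturer receives some $z^{ij}$. If a fixed student of $p$ were unassigned, then $z^{ij}_p\ge b_p$ would force a non-fixed student onto $p$, and the fixed student would block. So all fixed students are assigned.

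Each edge therefore has exactly one student of each endpoint. For a vertex $v$ of degree $k$, all $k$ of its students are thus assigned, and edge $i$ has exactly one of $v_{i-1}$ and $v_i$. If $v_{i-1}$ has her second choice, then so does $v_i$. Hence $M=M_W$ for some $W$.

The minimum cost is thus $|E|$ minus the size of a maximum cut. ∎

Lemmas 8 and 10 give the classification.

**Theorem 5.** *Fix an integral polymatroid $Q$, and let all preferences be strict. Then MIN-ENROL($Q$) is solvable in polynomial time if $Q$ is two-level, and is NP-hard otherwise.*

For example, take a lecturer of capacity 2 with four projects of capacity 1, two of which share a single workstation and so cannot both run. This polymatroid is not two-level. One additional nested quota per lecturer is therefore enough to make the problem NP-hard.

## 6 Discussion and concluding remarks

We have shown that the enrolments left undetermined by the Unpopular Projects Theorem are governed by one number per lecturer, namely the rank of her worst student. Consequently, arbitrary requirements on each lecturer's enrolment vector can be imposed with linear work and linearly many tests, and arbitrary efficiently computable costs on these vectors can be minimised in polynomial time.

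The Enrolment Theorem does not extend to weak stability, which asks only for stability under some way of breaking the ties. A lecturer of capacity 1 who is indifferent between two students, each listing a different project of hers, may receive either one.

Two questions remain open.

1. Does the polynomial case of Theorem 5 extend to super-stability with ties? Theorem 3 settles this when there are no reserved seats.
2. For which fixed polymatroids is it hard merely to decide whether some stable matching has permitted enrolment vectors? The reduction in Lemma 10 relies on costs, so the boundary may be different.
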